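\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\LX}{LTL$_{-X}$}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\red}{\mathit{red}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sep}{\mathsf{c}}
\newcommand{\zero}{\mathsf{0}}
\newcommand{\one}{\mathsf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fm}[1]{\mathit{#1}}

\title{The cost of total specifications\\ for finite alternating transition systems}
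\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear temporal logic formula is called total if a deterministic B\"uchi automaton recognizes its models. The completeness theorem of Zhang, Zhu and Yang for the control of finite, non-blocking alternating transition systems covers the total formulas without the next operator. This paper studies the cost of bringing an arbitrary next-free specification into that class by strengthening it while keeping it enforceable. The size of a formula is its number of distinct subformulas. We construct one system with 13 states and enforceable specifications of size $O(n)$ for which every enforceable total strengthening has size at least $2^n$, even if it may use the next operator. Conversely, every next-free specification of size $n$ has a total next-free strengthening of size $k\cdot 2^{O(n)}$ that is enforceable wherever the specification is, in all systems with at most $k$ states. In the worst case over such systems, the linear dependence on $k$ is necessary for every specification that is not total.
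\end{abstract}

\section{Introduction}

A common way to design a controller for a temporal logic specification is to replace the plant by a finite abstraction and to solve a game on it. Since an abstraction may take several steps without changing what is observed, specifications are often written in \LX, linear temporal logic without the next operator~\cite{KB}. For plants with disturbance inputs, Pola and Tabuada obtain abstractions in the form of alternating transition systems~\cite{PT}.

Zhang, Zhu and Yang~\cite{ZZY} give a control strategy algorithm for these systems, built on the planner of Kabanza et al.~\cite{KBS}. They prove it complete for \emph{total} formulas, whose models are recognized by a deterministic B\"uchi automaton. For such formulas the control problem is a B\"uchi game. Natural requirements such as $\Diamond\Box p$ are not total, however. A designer who wants to stay within the total formulas can replace the specification $\phi$ by a stronger total formula $\psi$ that the system can still enforce. The formula $\psi$ need not be equivalent to $\phi$, and it may exclude all winning strategies but one. This paper asks whether such a formula always exists and how large it has to be.

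Strengthening is well understood for automata. Safraless and bounded synthesis replace a specification by a safety condition that limits the number of accepting steps in the runs of an automaton for $\neg\phi$~\cite{FJR,KVs,SF}. The limit that guarantees completeness is doubly exponential in $\phi$, so a formula that counts up to it step by step has doubly exponential size. Muller games can be turned into safety games by bounding McNaughton's scores~\cite{FZ,McN,NRZ}. For formulas, Sickert and Esparza give a normal form of exponential size~\cite{SE}. It preserves equivalence, and so it cannot be total in general. The closest lower bounds known to us say that deterministic automata for a total formula may need doubly exponentially many states~\cite{KR,KVl}. They give no bound for our question, since a total formula is its own strengthening. They also show that a doubly exponential lower bound on deterministic automata would not rule out a strengthening of linear size.

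We measure the size of a formula by its number of distinct subformulas and prove three results for finite, non-blocking systems.
\begin{enumerate}
\item For one system with 13 states there are enforceable \LX\ formulas of size $O(n)$ all of whose enforceable total strengthenings have size at least $2^n$ (Theorem~\ref{th:exp}).
\item For every \LX\ formula that is not total, some systems with at most $k$ states require total strengthenings of size $\Omega(k)$ (Theorem~\ref{th:lin}).
\item Every \LX\ formula of size $n$ has a total \LX\ strengthening of size $k\cdot2^{O(n)}$ that preserves enforceability in all systems with at most $k$ states (Theorem~\ref{th:upper}).
\end{enumerate}
Thus the cost of totality is singly exponential in the specification and linear in the system, and neither dependence can be improved. The upper bound adds no propositions and does not change the system. To the best of our knowledge, these bounds are new.

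The paper is arranged as follows. Section~2 states the problem, and Section~3 recalls the facts about automata that we use. Section~4 proves the lower bounds. Section~5 constructs the strengthening and proves it total and enforceable. Section~6 concludes with open questions. The appendix contains the proof of one lemma from Section~5.

\section{Alternating transition system and strengthening problem}

For a set $E$, we write $E^+$ and $E^\omega$ for the non-empty finite strings and the infinite strings over $E$. Positions start at $1$. We write $s[i]$ for the $i$-th element of $s$, $s[end]$ for the last one, and $s[i,j]$ for $s[i]\cdots s[j]$, which is empty if $j<i$. A family of sets is \emph{laminar} if any two members are disjoint or nested. A laminar family of non-empty subsets of a finite set $S\neq\emptyset$ has fewer than $2|S|$ members.

\begin{definition}[\cite{PT,ZZY}]
An \emph{alternating transition system} $T=(Q,A,B,\longrightarrow)$ consists of non-empty sets $Q$ of states, $A$ of control labels and $B$ of disturbance labels, and a relation ${\longrightarrow}\subseteq Q\times A\times B\times Q$. We call $q'$ an \emph{$a$-successor} of $q$ if $q\xrightarrow{a,b}q'$ for some $b$. A \emph{trajectory} is a string in $Q^\omega$ in which every state is followed by one of its successors.

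A \emph{control strategy} is a function $f:Q^+\to A$. The set $\Out(q,f)$ of its \emph{outcomes} from $q$ consists of all $\sigma\in Q^\omega$ such that $\sigma[1]=q$ and each $\sigma[i+1]$ is an $f(\sigma[1,i])$-successor of $\sigma[i]$. Their non-empty finite prefixes form $\Out^+(q,f)$.
\end{definition}

Throughout, a \emph{system} is an alternating transition system that is finite and non-blocking: $Q,A,B$ are finite, and for all $q,a,b$ there is a $q'$ with $q\xrightarrow{a,b}q'$. It comes with a valuation $\Pi:Q\to\Sigma$, where $\Sigma=2^{\mathbb P}$ for a finite set $\mathbb P$ of propositions. The observation function of~\cite{PT,ZZY} plays no role here and is omitted.

\begin{definition}
LTL formulas are given by
\[
\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\X\phi\mid\phi\U\phi\qquad(p\in\mathbb P),
\]
with the usual semantics on $\Sigma^\omega$. The formulas without $\X$ form \LX. The \emph{size} $|\phi|$ is the number of distinct subformulas of $\phi$. A formula is \emph{total} if its models are recognized by a deterministic and complete B\"uchi automaton.
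\end{definition}

The other connectives, the constants, $\Diamond$ and $\Box$ are abbreviations. A trajectory $\sigma$ satisfies $\phi$ if $\Pi(\sigma)\models\phi$. A strategy $f$ \emph{enforces} $\phi$ from $q$ if all members of $\Out(q,f)$ satisfy $\phi$. In that case $\phi$ is \emph{enforceable} from $q$.

\begin{definition}\label{def:str}
Let $q$ be a state of a system $T$. A total LTL formula $\psi$ is a \emph{total strengthening} of $\phi$ for $(T,q)$ if

(1) every trajectory of $T$ from $q$ that satisfies $\psi$ also satisfies $\phi$, and

(2) $\psi$ is enforceable from $q$.
\end{definition}

\begin{problem}\label{prob}
Given an \LX\ formula $\phi$ that is enforceable from a state $q$ of $T$, is there a total strengthening of $\phi$ for $(T,q)$, and how small can it be?
\end{problem}

Definition~\ref{def:str} is liberal, which makes the lower bounds stronger. The formulas built in Section~5 meet stricter demands: they contain no $\X$ and imply $\phi$ on all words.

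\begin{example}
Let $\phi=\Diamond\Box p$, $\alpha_0=\fm{true}$ and $\alpha_{j+1}=\Diamond(\neg p\wedge\Diamond(p\wedge\alpha_j))$. The formula $\Box\Diamond p\wedge\neg\alpha_k$ is total, has size $O(k)$ and implies $\phi$. If $\phi$ is enforceable in a system with $k$ states, then a memoryless strategy enforces it. No outcome of that strategy visits a state violating $p$ twice, so it also enforces $\Box\Diamond p\wedge\neg\alpha_k$.
\end{example}

\section{Tableaux and deterministic automata}

We give $\Sigma^\omega$ the product topology and use two classical results.

\begin{theorem}[Landweber~\cite{Lan}]\label{th:lan}
For a language recognized by a deterministic Muller automaton, the following are equivalent:

(1) a deterministic B\"uchi automaton recognizes it;

(2) its complement is a countable union of closed sets;

(3) every loop of the Muller automaton that contains a reachable accepting loop is accepting.

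\noindent Here a loop is the set of states on a non-empty closed walk.
\end{theorem}

\begin{theorem}[B\"uchi and Landweber~\cite{BL}]\label{th:bl}
If an LTL formula is enforceable from a state of a system, then it is enforced from that state by a strategy that a finite automaton with output computes.
\end{theorem}

Next we recall the tableau of a formula~\cite{VW}.

\begin{definition}
Let $\chi$ be an LTL formula. List its subformulas so that each comes after its proper subformulas, and view $\{0,1\}^{|\chi|}$ as the set of truth assignments to them. For $\lambda\in\Sigma$, define $x=\tau_\lambda(y)$ by
\begin{gather*}
x(p)=1\text{ iff }p\in\lambda,\qquad x(\neg\alpha)=\neg x(\alpha),\qquad x(\alpha\wedge\beta)=x(\alpha)\wedge x(\beta),\\
x(\X\alpha)=y(\alpha),\qquad x(\alpha\U\beta)=x(\beta)\vee\bigl(x(\alpha)\wedge y(\alpha\U\beta)\bigr).
\end{gather*}
A \emph{tableau run} on $w\in\Sigma^\omega$ is a sequence $x_0x_1\cdots$ with $x_{i-1}=\tau_{w[i]}(x_i)$ for all $i\geq1$. It \emph{assigns} the value $x_{i-1}(\alpha)$ to $\alpha$ at position $i$. It is \emph{fair} if, for each subformula $\alpha\U\beta$, infinitely many $i$ satisfy $x_i(\beta)=1$ or $x_i(\alpha\U\beta)=0$.
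\end{definition}

\begin{lemma}[\cite{VW}]\label{lem:tab}
Every word has exactly one fair tableau run, and this run assigns to each subformula its truth value at each position. Hence a nondeterministic generalized B\"uchi automaton with $2^{|\chi|}$ states recognizes the models of $\neg\chi$.
\end{lemma}

Call a map $e:\{0,1\}^d\to\{0,1\}^d$ \emph{triangular} if, for each $i$, bit $i$ of $e(y)$ depends only on the first $i$ bits of $y$ and is nondecreasing in bit $i$ of $y$. The maps $\tau_\lambda$ are triangular, and a composition of triangular maps is triangular. The next lemma is a form of the well-known fact that LTL cannot count periodically~\cite{Wol}.

\begin{lemma}\label{lem:tri}
A triangular map $e$ on $\{0,1\}^d$ satisfies $e^{d+1}=e^d$. Consequently, for finite words $u,v$ and an infinite word $z$, the truth of $\chi$ on $uv^iz$ is the same for all $i\geq|\chi|$.
\end{lemma}

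\begin{proof}
We show by induction on $i$ that the first $i$ bits of $e^j(y)$ are the same for all $j\geq i$. From $j=i-1$ on, the first $i-1$ bits are fixed, so bit $i$ evolves by a fixed nondecreasing map on $\{0,1\}$. Such a map is idempotent, which completes the induction. For the second statement, take $e=\tau_{v[1]}\circ\cdots\circ\tau_{v[end]}$ and use Lemma~\ref{lem:tab}.
\end{proof}

\section{Lower bounds on total strengthenings}

Both lower bounds use totality through the following standard observation.

\begin{lemma}\label{lem:pump}
Let $\mathcal A$ be a deterministic, complete B\"uchi automaton with $h$ states, and let $u,v,w$ be finite words with $v$ non-empty. If $\mathcal A$ accepts $u(wv^h)^jv^\omega$ for every $j\geq1$, then it accepts $u(wv^h)^\omega$.
\end{lemma}

\begin{proof}
Let $x$ be the state reached after $u(wv^h)^{j-1}w$. The word $v^\omega$ is accepted from $x$. Two of the states reached from $x$ by $v^0,\dots,v^h$ coincide, so every state visited on $v^\omega$ is already visited on $v^h$. Thus the run on $u(wv^h)^\omega$ meets an accepting state in its $j$-th period, for every $j$.
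\end{proof}

In the following system, the disturbance writes a sequence of very large numbers and may pause between them. During a pause, the controller may claim that the last number is no greater than the one before it. The claim is then tested by a challenge and a response.

\begin{definition}
The system $T_0$ has the 13 states $\idle$ and $\sm_i,\sep_i,\zero_i,\one_i$ for $i=1,2,3$. Each state is labeled by a proposition of its own, with the same name. The control labels are $0$ and $1$, and the successors are as follows.
\[
\begin{array}{c|c|c}
\text{state}&0\text{-successors}&1\text{-successors}\\\hline
\zero_i,\one_i\ (i=1,2,3)&\sep_i&\sep_i\\
\sm_i\ (i=1,2)&\zero_i,\one_i&\zero_i,\one_i\\
\sep_1&\zero_1,\one_1,\sm_1,\idle&\zero_1,\one_1,\sm_1,\idle\\
\idle&\idle,\sm_1&\sm_2\\
\sep_2&\zero_2,\one_2,\sm_3&\zero_2,\one_2,\sm_3\\
\sm_3,\sep_3&\zero_3&\one_3
\end{array}
\]
Four disturbance labels select among the listed successors. Using control label $1$ in $\idle$ is called a \emph{claim}.
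\end{definition}

Fix $n\geq2$, put $N=2^{2^n}-1$, and consider a trajectory from $\sm_1$. An occurrence of $\sm_i$ is followed by a maximal string over $\{\zero_i,\one_i,\sep_i\}$. Delete the separators $\sep_i$ from that string, and truncate it or pad it on the right with zeros to obtain $n$ bits. The result, read with the most significant bit first, is the \emph{numeral} of the occurrence. The numerals of $\sm_2$ and $\sm_3$ are the \emph{challenge} $z_2$ and the \emph{response} $z_3$.

A \emph{block} is a maximal factor over $\{\sm_1,\sep_1,\zero_1,\one_1\}$ that is followed by $\idle$. If $E$ is its set of numerals, its \emph{value} is $\fm{val}(E)=\sum_{z\in E}2^z$. The possible values are exactly $1,\dots,N$. At a visit to $\idle$, let $Y$ be the set of numerals of the latest block. Let $X$ be that of the preceding block, with $X=\emptyset$ if there is none. If a claim is made at this visit, the test is
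\begin{equation}\label{eq:test}
z_2\in Y\setminus X\quad\Longrightarrow\quad z_3\in X\setminus Y\ \text{ and }\ z_3>z_2 .
\end{equation}
As in~\cite{KR,KVl}, a short formula can compare every numeral in a list with one that comes later.

\begin{lemma}\label{lem:test}
There is an \LX\ formula $\fm{test}_n$ of size $O(n)$ that expresses \eqref{eq:test} on all trajectories from $\sm_1$ that visit $\sm_3$.
\end{lemma}

\begin{proof}
Put $\sm=\bigvee_i\sm_i$, $\sep=\bigvee_i\sep_i$ and $\mathsf b=\bigvee_i(\zero_i\vee\one_i)$, and define
\[
\gamma_1=\textstyle\bigvee_i\one_i,\qquad
\gamma_{j+1}=\mathsf b\U\bigl(\sep\wedge(\sep\U(\mathsf b\wedge\gamma_j))\bigr),\qquad
\fm{bit}_j=\sm\U(\mathsf b\wedge\gamma_j).
\]
At an occurrence of $\sm_i$, the formula $\fm{bit}_j$ gives bit $j$ of its numeral. At an occurrence of $\sm_1$, the formulas
\[
\fm{last}=\neg\idle\U\bigl(\idle\wedge(\idle\U\sm_2)\bigr),\qquad
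\fm{prev}=\neg\idle\U\bigl(\idle\wedge(\idle\U(\sm_1\wedge\fm{last}))\bigr)
\]
say that it lies in the last block and in the last block but one, respectively. For $i=2,3$ put
\begin{align*}
z_{i,j}&=\Diamond(\sm_i\wedge\fm{bit}_j),&
\fm{same}_i&=\textstyle\bigwedge_{j\leq n}(\fm{bit}_j\leftrightarrow z_{i,j}),\\
\fm{inX}_i&=\Diamond(\sm_1\wedge\fm{prev}\wedge\fm{same}_i),&
\fm{inY}_i&=\Diamond(\sm_1\wedge\fm{last}\wedge\fm{same}_i).
\end{align*}
The last two express $z_i\in X$ and $z_i\in Y$. The comparison $z_3>z_2$ is expressed by $\fm{gt}_1$, where
\[
\fm{gt}_{n+1}=\fm{false},\qquad
\fm{gt}_j=(z_{3,j}\wedge\neg z_{2,j})\vee\bigl((z_{3,j}\vee\neg z_{2,j})\wedge\fm{gt}_{j+1}\bigr).
\]
Take $\fm{test}_n=(\fm{inY}_2\wedge\neg\fm{inX}_2)\to(\fm{inX}_3\wedge\neg\fm{inY}_3\wedge\fm{gt}_1)$. Each index $j$ contributes $O(1)$ subformulas.
\end{proof}

The specification is
\[
\phi_n=\sm_1\wedge(\Diamond\Box\idle\vee\Diamond\Box\neg\idle)\wedge(\Diamond\sm_3\to\fm{test}_n).
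\]
Because of its first conjunct, nothing is gained by letting the controller choose the initial state, as is done in~\cite{ZZY}.

\begin{lemma}\label{lem:game}
The formula $\phi_n$ is enforceable from $\sm_1$. On its outcomes, a strategy that enforces $\phi_n$ never makes a claim when $\fm{val}(Y)>\fm{val}(X)$.
\end{lemma}

\begin{proof}
For $X\neq Y$, let $z$ be the largest element of their symmetric difference. It belongs to the set with the larger value.

Let the controller claim as soon as $\fm{val}(Y)\leq\fm{val}(X)$, and respond with $z$, or with $0$ if $X=Y$. Then \eqref{eq:test} holds for every challenge, and $\idle$ is not visited after the claim. On an outcome without a claim, the values of the blocks increase strictly. There are then finitely many blocks, so the second conjunct holds. Hence this strategy enforces $\phi_n$.

If a claim is made when $\fm{val}(Y)>\fm{val}(X)$, the disturbance can write the challenge $z\in Y\setminus X$ and move to $\sm_3$. No response then satisfies \eqref{eq:test}.
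\end{proof}

The proof of the next theorem grows a set of states by at least one element for each available value. A similar argument is used to find rainbow paths in~\cite{AKZ}.

\begin{theorem}\label{th:exp}
For $n\geq2$, the \LX\ formula $\phi_n$ has size $O(n)$ and is enforceable from $\sm_1$ in $T_0$. Let $\psi$ be any total strengthening of $\phi_n$ for $(T_0,\sm_1)$. Then

(1) every nondeterministic generalized B\"uchi automaton for $\neg\psi$ has at least $2^{2^n}-2$ states;

(2) $|\psi|\geq2^n$.
\end{theorem}

\begin{proof}
The first sentence follows from Lemmas~\ref{lem:test} and~\ref{lem:game}. We identify states of $T_0$ with their labels. Let $h$ be the number of states of a deterministic, complete B\"uchi automaton for $\psi$. For $1\leq i\leq N$, choose a block $w_i$ of value $i$ and put $u_i=w_i\,\idle^h$. For $2\leq i\leq N+1$, let
\[
E_i=\{u_{i_1}\cdots u_{i_j}\,\idle^\omega:\ j\geq0,\ i\leq i_1<\cdots<i_j\leq N\}.
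\]
A strategy that enforces $\psi$ also enforces $\phi_n$. By Lemma~\ref{lem:game}, it makes no claim while the values increase. So all words in $u_1E_2$ are outcomes of it, and they satisfy $\psi$.

Let $\mathcal N$ be an automaton as in (1), and let $V_i$ be the set of its states from which some word of $E_i$ is accepted. Since $E_i=E_{i+1}\cup u_iE_{i+1}$, we have
\[
V_i=V_{i+1}\cup\fm{Pre}_i(V_{i+1})\qquad(2\leq i\leq N),
\]
where $\fm{Pre}_i(V)$ is the set of states from which a path labeled $u_i$ leads into $V$.

Suppose that $V_i=V_{i+1}$ for some such $i$. Then $V_{i+1}$ is closed under $\fm{Pre}_i$. It contains all states from which $\idle^\omega$ is accepted. Hence it contains all states from which $u_i^j\,\idle^\omega$ is accepted, for any $j$. If $\mathcal N$ accepted $u_1u_i^j\,\idle^\omega$, it could therefore reach $V_{i+1}$ on $u_1$. It would then accept a word of $u_1E_{i+1}\subseteq u_1E_2$, which is impossible.

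Thus $u_1u_i^j\,\idle^\omega\models\psi$ for all $j$, and Lemma~\ref{lem:pump} gives $u_1u_i^\omega\models\psi$. But $u_1u_i^\omega$ is a trajectory from $\sm_1$ that violates the second conjunct of $\phi_n$. This contradicts Definition~\ref{def:str}.

So the $N-1$ inclusions $V_{N+1}\subseteq\cdots\subseteq V_2$ are all strict, which proves (1). By Lemma~\ref{lem:tab}, $2^{|\psi|}\geq2^{2^n}-2>2^{2^n-1}$, which proves (2).
\end{proof}

The proof of (1) uses only the language of $\psi$. It therefore gives a bound of $2^{\Omega(n)}$ in any formalism whose negated formulas have B\"uchi automata of singly exponential size, such as LTL with past operators.

We turn to the dependence on the system.

\begin{theorem}\label{th:lin}
Let $\phi$ be a fixed \LX\ formula that is not total. For every $j\geq1$ there is a system $T$ with $O(j)$ states and a state $q$ such that $\phi$ is enforceable from $q$ and every total strengthening of $\phi$ for $(T,q)$ has size at least $j$.
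\end{theorem}

\begin{proof}
By Theorem~\ref{th:lan}, a deterministic Muller automaton for $\phi$ has a reachable accepting loop contained in a rejecting loop. Let $u\in\Sigma^+$ lead to a state of the former. Let $v$ and $w$ label closed walks from that state which visit exactly the accepting loop and the rejecting loop, respectively. All words in $u\{v,w\}^*v^\omega$ satisfy $\phi$, and no word $u(wv^h)^\omega$ does.

The system $T$ consists of a path labeled $u(wv)^j$, starting at $q$, and some backward edges. At the end of each of the first $j-1$ copies of $v$, the disturbance chooses between repeating that copy and going on. At the end of the last copy of $v$, control label $0$ repeats that copy, and control label $1$ returns to the start of the last copy of $w$. Control labels have no effect elsewhere. Always using $0$ enforces $\phi$.

Suppose that $\psi$ is a total strengthening with $|\psi|<j$, and let its deterministic automaton have $h$ states. For $1\leq i\leq|\psi|$, the word $u(wv^h)^iv^\omega$ labels an outcome of every strategy, so it satisfies $\psi$. By Lemma~\ref{lem:tri} it satisfies $\psi$ for all $i\geq1$. By Lemma~\ref{lem:pump}, $u(wv^h)^\omega\models\psi$. This word labels a trajectory from $q$ and violates $\phi$, a contradiction.
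\end{proof}

\section{A total strengthening of singly exponential size}

In this section we fix an \LX\ formula $\phi$ of size $n$ and a number $k\geq1$. We may assume that $\mathbb P$ contains only the propositions of $\phi$, so that $|\Sigma|\leq2^n$.

The system $T_0$ shows that a controller may have to tolerate doubly exponentially many steps towards a violation. We avoid counting these steps one by one. First, we show that the controller can prevent any long sequence of consecutive factors of the same \emph{type} along such steps. Second, we give a small formula that detects an excess of these steps and raises no false alarm against such a controller. Finally, we apply this formula at enough positions to make the specification total.

We start with an automaton for $\neg\phi$ in which each state has one predecessor per letter.

\begin{definition}
Let $\alpha_j\U\beta_j$, for $1\leq j\leq m$, be the until subformulas of $\phi$. Put $d=n+m$, $S=\{0,1\}^n\times\{0,1\}^m$ and $S_0=\{(x,g)\in S:x(\phi)=0\}$. Given $\lambda\in\Sigma$ and $(y,g)\in S$, let $x=\tau_\lambda(y)$ and $o_0=1$, and for $j=1,\dots,m$ let
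\[
\fm{ok}_j=x(\beta_j)\vee\neg x(\alpha_j\U\beta_j),\qquad
o_j=\fm{ok}_j\wedge(o_{j-1}\vee g_j),\qquad
g'_j=\neg\fm{ok}_j\wedge(o_{j-1}\vee g_j).
\]
Define $\delta_\lambda(y,g)=(x,g')$, and let $F_\lambda$ be the set of $(y,g)$ for which $o_m=1$.

A \emph{run} on a finite or infinite word $w$ is a sequence $x_0x_1\cdots$ over $S$ with $x_{i-1}=\delta_{w[i]}(x_i)$ for each position $i$. Its \emph{step} $i$ has \emph{source} $x_{i-1}$ and \emph{target} $x_i$, and is \emph{accepting} if $x_i\in F_{w[i]}$. The run is \emph{initial} if $x_0\in S_0$, and \emph{accepting} if it has infinitely many accepting steps.
\end{definition}

The first components of an infinite run form a tableau run, and we apply the words ``assigns'' and ``fair'' to runs accordingly.

\begin{lemma}\label{lem:aut}
(1) Each $\delta_\lambda$ is triangular on $S=\{0,1\}^d$.

(2) We have $\delta_\lambda\circ\delta_\lambda=\delta_\lambda$. Moreover, $\delta_\lambda(y)\in F_\lambda$ implies $y\in F_\lambda$.

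(3) An infinite run is accepting if and only if it is fair. A word violates $\phi$ if and only if it has an initial accepting run.
\end{lemma}

\begin{proof}
(1) is immediate from the definition.

(2) Since $\phi$ has no $\X$, induction on subformulas gives $\tau_\lambda\circ\tau_\lambda=\tau_\lambda$. A second application of $\delta_\lambda$ thus has the same values $\fm{ok}_j$. Denote its other values by $\bar o_j$ and $g''_j$. We show $\bar o_j\leq o_j$ and $g''_j=g'_j$ by induction. If $\fm{ok}_j=1$, then $g'_j=g''_j=0$ and $\bar o_j=\bar o_{j-1}\leq o_{j-1}\leq o_j$. If $\fm{ok}_j=0$, then $\bar o_j=0$, and $g''_j=\bar o_{j-1}\vee g'_j=g'_j$ because $\bar o_{j-1}\leq o_{j-1}\leq g'_j$.

(3) For the first statement it suffices to show that $o_j$ holds infinitely often if and only if both $o_{j-1}$ and $\fm{ok}_j$ do. Suppose that $o_{j-1}$ holds at step $i'$, and that $i$ is the last step up to $i'$ at which $\fm{ok}_j$ holds. Then $g_j$ carries the value $1$ backwards, and $o_j$ holds at step $i$. This gives one direction. Conversely, $o_j\leq\fm{ok}_j$. If $o_j$ holds at steps $i<i'$, then $g_j=0$ in the source of step $i'$, so $o_{j-1}$ holds at one of the steps $i,\dots,i'-1$.

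Every finite prefix of a tableau run extends to a run, by computing the bits $g_j$ backwards. By K\"onig's lemma, so does the whole tableau run. The second statement now follows from Lemma~\ref{lem:tab}.
\end{proof}

A run on a finite word $v$ is determined by its last state $y$. Its first state is $\delta_v(y)$, where $\delta_v=\delta_{v[1]}\circ\cdots\circ\delta_{v[end]}$.

\begin{definition}
For a finite word $v$, a position $i$ of $v$ and $x\in S$, let $G_v(i,x)$ be the set of all $y$ such that step $i$ of the run on $v$ ending in $y$ is accepting and has source $x$. Let $\cG_v$ be the family of the non-empty sets $G_v(i,x)$. The \emph{type} of $v$ is $(\delta_v,\cG_v)$.

Put $c=(d+1)(k+1)$ and $L=9|S|^3$. A \emph{repetition} in a run $x_0\cdots x_t$ on $u$ is a sequence $0\leq t_0<\cdots<t_c\leq t$ such that $x_{t_0}=\cdots=x_{t_c}$, the $c$ factors $u[t_{j-1}+1,t_j]$ have the same type, and the run has an accepting step in each of them.
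\end{definition}

A \emph{stretch} of a word is a maximal factor consisting of equal letters. Let $\red(w)$ be obtained from $w$ by replacing each finite stretch by a single letter.

\begin{lemma}\label{lem:type}
Let $v,v'$ be finite words.

(1) The family $\cG_v$ is laminar, and $\delta_v$ is constant on each of its members.

(2) $\cG_{vv'}=(\{\delta_{v'}^{-1}Z:Z\in\cG_v\}\setminus\{\emptyset\})\cup\cG_{v'}$.

(3) The runs on $v$ and on $\red(v)$ with the same last state agree at the boundaries of stretches. A stretch contains an accepting step of the former if and only if the corresponding step of the latter is accepting. The words $v$ and $\red(v)$ have the same type.
\end{lemma}

\begin{proof}
All runs ending in $G_v(i',x')$ coincide up to the source of step $i'$. So they have the same first state. Also, if $i\leq i'$ and $G_v(i,x)$ meets $G_v(i',x')$, then it contains $G_v(i',x')$. This proves (1). Part (2) follows by separating the positions of $v$ from those of $v'$.

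By Lemma~\ref{lem:aut}(2), a run on a stretch of letters $\lambda$ has the form $x\cdots xy$ with $x=\delta_\lambda(y)$. If any of its steps is accepting, then so is its last step. For a position $i$ of the stretch other than the last position $i'$, it follows that $G_v(i,x)$ is empty if $x\notin F_\lambda$ and equals $G_v(i',x)$ otherwise. This proves (3).
\end{proof}

The next lemma plays the role that bounded scores play in Muller games~\cite{FZ,McN}. The profiles in its proof are compressed run trees in the spirit of Muller and Schupp~\cite{MS}, and the lexicographic costs act as a progress measure~\cite{Kla}.

\begin{lemma}\label{lem:strategy}
Let $T$ be a system with at most $k$ states in which $\phi$ is enforceable from $q_0$. Then some strategy $f$ enforces $\phi$ from $q_0$ and has the following property. For every $s\in\Out^+(q_0,f)$, every initial run on $\Pi(s)$ has no repetition and at most $k2^L$ accepting steps.
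\end{lemma}

\begin{proof}
\textbf{Step 1: ranks.} For a state $q$, a strategy $f$ and $y\in S$, let $r_{q,f}(y)\in\{0,1,\dots,\infty\}$ be the supremum of the numbers of accepting steps in runs from $y$ on the words $\Pi(s[2,end])$ with $s\in\Out^+(q,f)$. Let $W_q$ be the set of all vectors $r_{q,f}$.

For each $r\in W_q$ there is a control label $a(q,r)$ with this property: every $a(q,r)$-successor $q'$ of $q$ has some $r'\in W_{q'}$ such that
\begin{equation}\label{eq:rank}
r'(y)+[y\in F_\lambda]\leq r(\delta_\lambda(y))\qquad\text{for all }y\in S,\text{ where }\lambda=\Pi(q').
\end{equation}
Here the bracket is $1$ if its condition holds and $0$ otherwise. Indeed, if $r=r_{q,f}$, take $a(q,r)=f(q)$ and let $r'$ be the vector of the strategy $s\mapsto f(qs)$.

Moreover, some $r\in W_{q_0}$ is finite on $\delta_{\Pi(q_0)}^{-1}S_0$. To see this, take a finite-memory strategy from Theorem~\ref{th:bl}. In an initial run on one of its finite outcomes, no two accepting steps end with the same system state, memory state and state in $S$. Otherwise, repeating the part between them would give an outcome violating $\phi$.

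\textbf{Step 2: the strategy.} A \emph{profile} is a pair $(D,\cF)$, where $D\subseteq S$ is its \emph{domain} and $\cF$ is a laminar family of non-empty subsets of $D$. For a finite word $v$, put
\[
(D,\cF)\cdot v=\Bigl(\delta_v^{-1}D,\ \bigl(\{\delta_v^{-1}Z:Z\in\cF\}\setminus\{\emptyset\}\bigr)\cup\{Z\in\cG_v:Z\subseteq\delta_v^{-1}D\}\Bigr).
\]
By Lemma~\ref{lem:type}(1) and (2), this is a profile, and $\pi\cdot(vv')=(\pi\cdot v)\cdot v'$ for all profiles $\pi$. Define
\[
\cost((D,\cF),r)=\max_{y\in D}\bigl(r(y)+|\{Z\in\cF:y\in Z\}|\bigr),
\]
with value $0$ if $D=\emptyset$.

For a word $u$ of length $t$, put $R_i=\delta_{u[1,i]}^{-1}S_0$ and form a list $\Lambda(u)$ of profiles. Its first entry is $(S_0,\emptyset)\cdot u$, which has domain $R_t$. Then, for $i=0,\dots,t$ and for $x\in R_i$ in a fixed order, comes the entry $(\{x\},\emptyset)\cdot u[i+1,t]$. We refer to it as entry $(i,x)$. Thus $\Lambda(u\lambda)$ arises from $\Lambda(u)$ by applying $\lambda$ to all entries and appending $(\{x\},\emptyset)$ for $x\in R_{t+1}$. Let $\Lambda^\circ(u)$ be obtained by keeping the first entry and deleting every other entry that has empty domain or equals an earlier one.

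For $s\in Q^+$, choose $r_s\in W_{s[end]}$ so that the vector of the costs of the entries of $\Lambda(\Pi(s))$ is lexicographically least. The minimum exists because these vectors are well-ordered. The deleted entries do not affect lexicographic comparisons, so we let $r_s$ depend only on $s[end]$ and $\Lambda^\circ(\Pi(s))$. Define
\[
f(s)=a(s[end],r_s).
\]
Let $\kappa_p(s)$ consist of the first $p$ coordinates of the least cost vector. It is the least cost vector of the first $p$ entries, so it depends only on these entries and on $s[end]$.

\textbf{Step 3: costs do not increase.} Let $s$ and $sq'$ belong to $\Out^+(q_0,f)$. Let $\lambda=\Pi(q')$, and take $r'$ from \eqref{eq:rank} for $r=r_s$. Consider an entry $\pi=(D,\cF)$ and write $\pi\cdot\lambda=(D',\cF')$. A state $y$ belongs to exactly $[y\in F_\lambda]$ members of $\cG_\lambda$. So, for $y\in D'$,
\begin{equation}\label{eq:count}
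|\{Z\in\cF':y\in Z\}|\leq|\{Z\in\cF:\delta_\lambda(y)\in Z\}|+[y\in F_\lambda].
\end{equation}
With \eqref{eq:rank}, this gives $\cost(\pi\cdot\lambda,r')\leq\cost(\pi,r_s)$. Hence $\kappa_p(sq')\leq\kappa_p(s)$ lexicographically whenever $\kappa_p(s)$ is defined.

By Step~1, $\kappa_1(q_0)$ is finite, and so is $\kappa_1(s)$. Every domain in the list is contained in the first one, so all costs under $r_s$ are finite.

Call this step \emph{merging} for $\pi$ if $D'\neq\emptyset$ and $D'$ enters $\cF'$ in two ways. That is, $D'$ is the preimage of two different members of $\cF$, or it is the preimage of one member and also belongs to $\cG_\lambda$. In this case \eqref{eq:count} is strict for every $y\in D'$. Consequently,
\begin{equation}\label{eq:strict}
\kappa_p(sq')<\kappa_p(s)\quad\text{if the step is merging for one of the first $p$ entries.}
\end{equation}

\textbf{Step 4: there is no repetition.} Suppose that $s\in\Out^+(q_0,f)$ and that an initial run $x_0x_1\cdots$ on $u=\Pi(s)$ has a repetition $t_0<\cdots<t_c$. Let $y$ be its common state and $(e,\cG)$ its common type. Then $e(y)=y$. We write $e^{-j}$ for the preimage under $e^j$, and ``time $t$'' refers to the list $\Lambda(u[1,t])$. Let entry $(t_0,y)$ be the $p$-th entry.

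By Lemma~\ref{lem:type}(2), the type of $u[t_0+1,t_j]$ is
\[
\bigl(e^j,\ \{e^{-i}Z:Z\in\cG,\ 0\leq i<j\}\setminus\{\emptyset\}\bigr).
\]
By Lemmas~\ref{lem:tri} and~\ref{lem:aut}(1), this type is the same for all $j\geq d+1$. Hence the first $p$ entries are the same at all times $t_j$ with $j\geq d+1$. Also, since $e^{d+1}=e^d$,
\begin{equation}\label{eq:sandwich}
y\in Z\subseteq e^{-1}\{y\}\quad\text{implies}\quad e^{-d}Z=e^{-d}\{y\}.
\end{equation}

Fix $j$ with $d+1\leq j\leq c-d-1$. We show that some step in $(t_j,t_{j+d+1}]$ is merging for the $p$-th entry. Denote this entry at time $t$ by $(D_t,\cF_t)$. Note that $x_t\in D_t$ and $D_{t_j}=D_{t_{j+d+1}}=e^{-d}\{y\}$. The accepting step in the first factor supplies a set $Z\in\cG$ with $y\in Z\subseteq e^{-1}\{y\}$. By \eqref{eq:sandwich}, $D_{t_j}\in\cF_{t_j}$. Taking preimages, we get $D_t\in\cF_t$ for $t_j\leq t\leq t_c$.

Now choose an accepting step $i\in(t_j,t_{j+1}]$ of the run. For $i\leq t\leq t_c$ put $Z_t=G_{u[1,t]}(i,x_{i-1})$. Then $x_t\in Z_t\in\cF_t$. Moreover, $Z_i\in\cG_{u[i]}$, and $Z_t=\delta_{u[t]}^{-1}Z_{t-1}$ for $t>i$. The set $Z_{t_{j+1}}$ satisfies the premise of \eqref{eq:sandwich}, so $Z_t=D_t$ at $t=t_{j+d+1}$. Let $t\geq i$ be least with $Z_t=D_t$. The set $D_t$ is the preimage of $D_{t-1}\in\cF_{t-1}$. If $t=i$, it also belongs to $\cG_{u[t]}$. If $t>i$, it is also the preimage of $Z_{t-1}\neq D_{t-1}$. In both cases step $t$ is merging.

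By \eqref{eq:strict}, the values of $\kappa_p$ at the $k+1$ times $t_{d+1},t_{2(d+1)},\dots,t_c$ are strictly decreasing. But at two of these times the system is in the same state, and the first $p$ entries agree. The two values of $\kappa_p$ are then equal, a contradiction.

\textbf{Step 5: $f$ enforces $\phi$.} Otherwise some outcome has an initial accepting run. Infinitely many of its accepting steps have the same target. Color each pair of these steps by the type of the factor that begins after the first and ends with the second. There are finitely many types, so Ramsey's theorem gives a repetition. This contradicts Step~4.

\textbf{Step 6: the number of accepting steps.} Consider entries $(i,x)$ and $(i',x')$ of $\Lambda(u)$ with $i\leq i'$, and with domains $D$ and $D'$. If $D$ meets $D'$, then $x=\delta_{u[i+1,i']}(x')$, and so $D'\subseteq D$. The non-empty domains of these entries therefore form a laminar family.

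Suppose that $D=D'\neq\emptyset$. All runs ending in $D$ agree on their first $i'$ steps, so those steps can contribute only the set $D$ to the family of entry $(i,x)$. Later steps contribute the same sets to both entries. Thus at most two distinct profiles among these entries have a given non-empty domain, and $\Lambda^\circ(u)$ has at most $4|S|$ entries. A profile is described by at most $2|S|$ subsets of $S$. Hence there are at most $2^{8|S|^3}$ lists $\Lambda^\circ(u)$.

The list $\Lambda^\circ(u\lambda)$ is determined by $\Lambda^\circ(u)$ and $\lambda$, so these lists serve as a memory for $f$. By Step~5 and the loop argument of Step~1, an initial run on a finite outcome has at most $k\cdot2^{8|S|^3}\cdot|S|\leq k2^L$ accepting steps.
\end{proof}

The following lemma provides the test for an excess of accepting steps. The value of the number $K$ in it will not matter.

\begin{lemma}\label{lem:detect}
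There are a set $\Delta\subseteq\Sigma^+$ and a number $K$ with these properties.

(1) If $u\in\Delta$, then some initial run on $u$ has a repetition or more than $k2^L$ accepting steps.

(2) If some initial run on $u$ has more than $K$ accepting steps, then $u\in\Delta$.

(3) For each \LX\ formula $\mu$ one can construct an \LX\ formula $\Bad_\mu$ of size $k\cdot2^{O(n)}+O(|\mu|)$ such that $w\models\Bad_\mu$ if and only if there is a last position $j$ of $w$ at which $\mu$ holds and $\red(w[1,j])\in\Delta$.
\end{lemma}

\begin{proof}
See Appendix~A.
\end{proof}

It remains to choose the formulas $\mu$. We adapt the substitutions of Esparza, K\v{r}et\'{\i}nsk\'y and Sickert~\cite{EKS,SE}, which simplify a formula under a guess about the limit behavior of its subformulas.

\begin{definition}\label{def:psi}
Let $J$ be a set of until subformulas of $\phi$. For each subformula $\gamma$ of $\phi$, define $\gamma^+$ and $\gamma^-$ relative to $J$ by
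\[
\begin{array}{c|c|c}
\gamma&\gamma^+&\gamma^-\\\hline
p&p&\neg p\\
\neg\alpha&\alpha^-&\alpha^+\\
\alpha\wedge\beta&\alpha^+\wedge\beta^+&\alpha^-\vee\beta^-\\
\alpha\U\beta\in J&\fm{false}&\fm{true}\\
\alpha\U\beta\notin J&\alpha^+\U\beta^+&\beta^-\U(\alpha^-\wedge\beta^-)
\end{array}
\]
Let $\mathcal M$ be the set of all formulas $\gamma^+$, for all choices of $J$ and $\gamma$. Put
\[
\psi_k=\phi\wedge\bigwedge_{\mu\in\mathcal M}\neg\Bad_\mu .
\]
\end{definition}

The set $\mathcal M$ has at most $n2^n$ members, each of size $O(n)$. They are built from literals and constants by $\wedge$, $\vee$ and $\U$. So the words on which a given $\mu\in\mathcal M$ holds at a given position form an open set.

\begin{lemma}\label{lem:total}
The formula $\psi_k$ is total.
\end{lemma}

\begin{proof}
By Theorem~\ref{th:lan}, we have to show that the words violating $\psi_k$ form a countable union of closed sets.

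Let $\mu\in\mathcal M$. A word satisfies $\Bad_\mu$ if and only if, for some $u$ with $\red(u)\in\Delta$, it begins with $u$, satisfies $\mu$ at position $|u|$, and satisfies $\mu$ at no later position. For fixed $u$, this is the intersection of an open and a closed condition. Since open sets are countable unions of closed sets, so is the set of models of $\Bad_\mu$.

It now suffices to cover the words violating $\phi$ by countably many closed sets that contain no model of $\psi_k$. There are countably many eventually constant words, and we cover those violating $\phi$ by singletons.

Let $z\not\models\phi$ be a word that is not eventually constant, and let $\rho$ be an initial accepting run on $z$. It assigns the true values to all subformulas. Let $J$ be the set of until subformulas that hold at only finitely many positions of $z$. Choose $1\leq t_0\leq t_1<t_2$ such that
\begin{itemize}
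\item $\rho$ assigns $0$ to all members of $J$ at all positions from $t_0$ on;
\item more than $K$ stretches of $z[1,t_1]$ contain an accepting step of $\rho$;
\item for each subformula $\alpha\U\beta\notin J$, the run $\rho$ assigns $1$ to $\beta$ at some position in $(t_1,t_2]$.
\end{itemize}
Let $C$ be the set of words that begin with $z[1,t_2]$ and have a run which shares its first $t_2$ steps with $\rho$ and assigns $0$ to all members of $J$ from position $t_0$ on. Then $z\in C$. The set $C$ is closed, being the projection of a compact set of pairs of words and runs. It is determined by finite data, so only countably many such sets occur.

Let $w\in C$, with a run $\rho'$ as just described. We show that $w\not\models\psi_k$.

\textbf{Case 1.} For each subformula $\alpha\U\beta\notin J$, the run $\rho'$ assigns $1$ to $\beta$ infinitely often. Then $\rho'$ is fair and initial, so $w\not\models\phi$.

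\textbf{Case 2.} Otherwise, take a subformula $\alpha\U\beta\notin J$ of least size for which this fails. We claim that, for each subformula $\gamma$ of $\beta$ and each position $i\geq t_0$ of $w$,
\[
\gamma^+\text{ holds at }i\iff\rho'\text{ assigns $1$ to $\gamma$ at }i\iff\gamma^-\text{ fails at }i.
\]
The proof is by induction on $\gamma$, and only the case $\gamma=\alpha'\U\beta'\notin J$ needs an argument. By minimality, $\rho'$ assigns $1$ to $\beta'$ infinitely often. So there is a first position $i'\geq i$ at which it assigns $1$ to $\beta'$ or $0$ to $\alpha'$. By the tableau equation, the value of $\gamma$ at $i$ is the value of $\beta'$ at $i'$. By the induction hypothesis, $\gamma^+$ holds at $i$ exactly when that value is $1$, and $\gamma^-$ holds exactly when it is $0$. This proves the claim.

Hence $\mu=\beta^+$ holds at only finitely many positions of $w$, and it holds at some position in $(t_1,t_2]$. Its last position $j$ exceeds $t_1$. By Lemma~\ref{lem:type}(3), $\rho'$ yields an initial run on $\red(w[1,j])$ with more than $K$ accepting steps. Lemma~\ref{lem:detect} gives $w\models\Bad_\mu$.
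\end{proof}

We can now answer Problem~\ref{prob}.

\begin{theorem}\label{th:upper}
From an \LX\ formula $\phi$ of size $n$ and a number $k\geq1$, one can construct a total \LX\ formula $\psi_k$ of size $k\cdot2^{O(n)}$, over the same propositions, such that

(1) every word satisfying $\psi_k$ satisfies $\phi$;

(2) in every finite, non-blocking alternating transition system with at most $k$ states, and for every valuation, $\psi_k$ and $\phi$ are enforceable from the same states.
\end{theorem}

\begin{proof}
Take $\psi_k$ from Definition~\ref{def:psi}. It is total by Lemma~\ref{lem:total}, its size is bounded by Lemma~\ref{lem:detect}(3), and (1) is clear.

Let $\phi$ be enforceable from $q_0$, and take $f$ from Lemma~\ref{lem:strategy}. Suppose that an outcome of $f$ from $q_0$ satisfies some $\Bad_\mu$. Then $\red(\Pi(s))\in\Delta$ for some $s\in\Out^+(q_0,f)$. So some initial run on $\red(\Pi(s))$ has a repetition or more than $k2^L$ accepting steps. By Lemma~\ref{lem:type}(3), the same is true of the corresponding run on $\Pi(s)$. This contradicts the choice of $f$. Thus $f$ enforces $\psi_k$. The converse direction of (2) follows from (1).
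\end{proof}

Theorems~\ref{th:exp}, \ref{th:lin} and~\ref{th:upper} together give the following.

\begin{corollary}
Consider the least size of a total strengthening of $\phi$ for $(T,q)$, where $\phi$ is an \LX\ formula that is enforceable from $q$.

(1) For $T=T_0$, its maximum over formulas of size at most $n$ is $2^{\Theta(n)}$.

(2) For fixed $\phi$, its maximum over systems with at most $k$ states is at most $|\phi|$ if $\phi$ is total, and is $\Theta(k)$ otherwise.
\end{corollary}

\section{Conclusion and future work}

By Theorem~\ref{th:upper}, any control strategy algorithm that is correct and complete for total \LX\ formulas solves the control problem for all \LX\ formulas when it is run on $\psi_{|Q|}$ in place of $\phi$. Theorems~\ref{th:exp} and~\ref{th:lin} show that no way of strengthening the specification, on the same system and with the same propositions, avoids the exponential cost in the formula or the linear cost in the system.

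Zhang, Zhu and Yang also ask whether their own algorithm is complete for all \LX\ formulas. Given the completeness theorem for reactive plans that they quote from~\cite{KBS}, this follows from Theorem~\ref{th:bl}, because a finite-memory strategy yields a reactive plan. That observation is classical. The bounds proved here concern the total formulas themselves and do not depend on any planner.

Two questions remain open. First, our bounds are tight in $n$ and in $k$ separately, but we do not know whether the product $k\cdot2^{O(n)}$ can be replaced by a sum. Second, the construction of $\psi_k$ shares subformulas extensively. The lower bounds also apply to the length of a formula written out as a tree, and $\phi_n$ has length $O(n^2)$. We do not know whether a total strengthening of singly exponential length always exists.

\appendix
\section{Proof of Lemma~\ref{lem:detect}}

We keep the notation of Section~5. The test repeatedly thins out the accepting steps of a run by a local rule. Selecting positions by local extrema of their labels is familiar from deterministic coin tossing~\cite{CV}.

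The \emph{code} of a state $x$ and a finite word $v$ is the bit string that lists $x$, the states $\delta_v(y)$ for $y\in S$, and one bit for each triple $(y,y',b)\in S\times S\times\{1,\dots,|S|\}$. This bit says whether some member of $\cG_v$ of cardinality $b$ contains $y$ and $y'$. By laminarity, at most one member of cardinality $b$ contains $y$. So the code determines $x$ and the type of $v$. All codes have the same length $O(|S|^3)$, and we order them lexicographically.

Let $x_0\cdots x_t$ be a run on $u\in\Sigma^+$. We define sets $M_0\supseteq M_1\supseteq\cdots\supseteq M_L$ of positions. The set $M_0$ consists of the accepting steps. Given $M_h=\{i_1<\cdots<i_\ell\}$, let $C_j$ be the code of $x_{i_j}$ and $u[i_j+1,i_{j+1}]$, for $1\leq j<\ell$. We call these the codes of \emph{level} $h$. Put
\[
M_{h+1}=\{i_j:\ j\leq\ell-3,\ C_j<C_{j+1}\text{ and }C_{j+1}\geq C_{j+2}\}.
\]
The run is \emph{flagged} if $|M_L|>k$, or if some level $h<L$ has $c+1$ equal consecutive codes. Let $\Delta$ be the set of words that have a flagged initial run. We need two auxiliary results.

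\begin{lemma}\label{lem:thin}
A flagged run has a repetition or more than $k2^L$ accepting steps. There is a number $K$, depending only on $\phi$ and $k$, such that every finite run with more than $K$ accepting steps is flagged.
\end{lemma}

\begin{proof}
If $C_j=\cdots=C_{j+c}$ at some level, then $i_j<\cdots<i_{j+c}$ is a repetition, since every factor between these positions ends with an accepting step. The set $M_{h+1}$ contains neither the last element of $M_h$ nor two consecutive elements of $M_h$. So $|M_{h+1}|\leq|M_h|/2$, and $|M_L|>k$ implies $|M_0|>k2^L$.

Now consider a run that is not flagged, and let $E$ be the number of possible codes. Cut the sequence of codes of level $h<L$ after $C_{j+1}$, for each $i_j\in M_{h+1}$. This gives at most $|M_{h+1}|+1$ pieces. Within a piece, a strict increase can only be followed by another strict increase. So a piece is a nonincreasing sequence followed by a strictly increasing one. No code occurs $c+1$ times in a row, so a piece has length at most $(c+1)E$. Therefore
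\[
|M_h|\leq1+(c+1)E\,(|M_{h+1}|+1).
\]
Since $|M_L|\leq k$, this bounds $|M_0|$ in terms of $\phi$ and $k$.
\end{proof}

In the next lemma, LTL is interpreted on finite words: $\X\alpha$ is false at the last position, and the witness of an until formula must lie within the word.

\begin{lemma}\label{lem:chi}
One can construct an LTL formula $\chi$ of size $k\cdot2^{O(n)}$ whose finite models are exactly the words in $\Delta$.
\end{lemma}

\begin{proof}
Since size counts distinct subformulas, applying a Boolean circuit to formulas already built adds $O(1)$ to the size for each gate.

\textbf{Runs.} Let $\nu$ be a formula and $y\in S$. For a position $i$, let $i'\geq i$ be the first position at which $\nu$ holds, assuming that there is one. Consider step $i$ of the run on $u[1,i']$ that ends in $y$. We build formulas $\fm{src}_p$ and $\fm{tgt}_p$, for $1\leq p\leq d$, whose values at $i$ are bit $p$ of the source and of the target of that step. Their values after the last position satisfying $\nu$ will not matter.

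By triangularity, bit $p$ of the source equals $\fm{lo}_p\vee(\fm{hi}_p\wedge\text{bit $p$ of the target})$. Here $\fm{lo}_p$ and $\fm{hi}_p$ are Boolean functions of the letter and of the first $p-1$ bits of the target. By induction on $p$, we express them using the propositions and $\fm{tgt}_1,\dots,\fm{tgt}_{p-1}$, with $2^{O(n)}$ gates. The target is $y$ if $\nu$ holds, and it is the source of the next step otherwise. Writing $y_p$ for the constant given by bit $p$ of $y$, we may therefore take
\[
\fm{src}_p=(\fm{hi}_p\wedge\neg\nu)\U\bigl(\fm{lo}_p\vee(\fm{hi}_p\wedge\nu\wedge y_p)\bigr),\qquad
\fm{tgt}_p=(\nu\wedge y_p)\vee(\neg\nu\wedge\X\,\fm{src}_p).
\]
Doing this for all $y\in S$ adds $2^{O(n)}$ subformulas.

Fix $z\in S$, and let $x_0\cdots x_t$ be the run on $u$ that ends in $z$. The construction with $\nu=\neg\X\,\fm{true}$ and $y=z$ gives the bits of $x_{i-1}$ and $x_i$ at each position $i$. From these we obtain a formula for $x_0\in S_0$ and a formula $\nu_0$ that defines $M_0$.

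\textbf{Codes.} Suppose that $\nu_h$ defines $M_h$, and apply the construction with $\nu=\nu_h$ and all $y\in S$. Consider a factor $v=u[i_j+1,i_{j+1}]$. At each of its positions we then have the source and target of the current step in every run on $v$. Hence a circuit of size $2^{O(n)}$ computes the sets $G_v(i,x)$, for $x\in S$, where $i$ is the current position within $v$. With a counting circuit we obtain formulas $\eta_{y,y',b}$ saying that one of these sets has cardinality $b$ and contains $y$ and $y'$.

All bits of $C_j$ are now available at position $i_j$. Those of $x_{i_j}$ were obtained above. Those of $\delta_v(y)$ are the formulas $\X\,\fm{src}_p$ for $y$. The bit for $(y,y',b)$ is $\X(\neg\nu_h\U\eta_{y,y',b})$.

\textbf{Levels.} The formula $\fm{next}(\alpha)=\X(\neg\nu_h\U(\nu_h\wedge\alpha))$ reads $\alpha$ at the next member of $M_h$. The formula $\fm{pair}=\nu_h\wedge\fm{next}(\fm{next}(\fm{true}))$ holds exactly at those $i_j$ for which $C_j$ and $C_{j+1}$ both exist. Applying $\fm{next}$ to the bits of the code and using comparison circuits, we obtain formulas $\fm{lt}$ and $\fm{eq}$. They hold exactly where $\fm{pair}$ holds and $C_j<C_{j+1}$ or $C_j=C_{j+1}$, respectively. Then
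\[
\nu_{h+1}=\fm{lt}\wedge\fm{next}(\fm{pair}\wedge\neg\fm{lt})
\]
defines $M_{h+1}$. Put $\varepsilon_1=\fm{eq}$ and $\varepsilon_{j+1}=\fm{eq}\wedge\fm{next}(\varepsilon_j)$. The formula $\Diamond\varepsilon_c$ says that level $h$ has $c+1$ equal consecutive codes.

Each level adds $2^{O(n)}+O(c)$ subformulas. The condition $|M_L|>k$ is expressed with $k$ nested applications of $\fm{next}$ at level $L$. So we have a formula saying that the run ending in $z$ is initial and flagged. Let $\chi$ be the disjunction of these formulas over $z\in S$. Its size is at most $|S|(L+1)(2^{O(n)}+O(c))=k\cdot2^{O(n)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:detect}]
Parts (1) and (2) follow from Lemma~\ref{lem:thin}. For (3), take $\chi$ from Lemma~\ref{lem:chi}. Obtain $\chi^\mu$ by replacing, recursively, each subformula $\X\alpha$ of $\chi$ by $\X(\Diamond\mu\wedge\alpha)$ and each subformula $\alpha\U\beta$ by $\alpha\U(\Diamond\mu\wedge\beta)$. If $j$ is the last position of an infinite word $w$ at which $\mu$ holds, then $\Diamond\mu$ holds exactly at the positions $1,\dots,j$. So $w\models\chi^\mu$ if and only if $w[1,j]\in\Delta$.

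We remove $\X$ by the method of Peled and Wilke~\cite{PW} and Etessami~\cite{Ete}. For a literal $l$, the formula
\[
\fm{first}_l=l\wedge\bigwedge_{p\in\mathbb P}\bigl((p\U\neg l)\vee(\neg p\U\neg l)\bigr)
\]
says that the current stretch is finite, and that $l$ holds on it and fails immediately after it. Let $\alpha\mapsto\alpha^\natural$ fix the propositions, commute with $\neg$, $\wedge$ and $\U$, and satisfy
\[
(\X\alpha)^\natural=\bigvee_l\Bigl(\fm{first}_l\wedge\bigl(l\U(\neg l\wedge\alpha^\natural)\bigr)\Bigr)\ \vee\ \Bigl(\alpha^\natural\wedge\bigwedge_l\neg\fm{first}_l\Bigr).
\]
By induction, $\alpha^\natural$ holds at a position of $w$ if and only if $\alpha$ holds at the corresponding position of $\red(w)$. The last disjunct handles an infinite stretch, on which $\X\alpha$ and $\alpha$ agree.

Since $\mu^\natural=\mu$, the truth of $\mu$ is constant on stretches. If $j$ is its last position in $w$, then $j$ ends a finite stretch, and the last position of $\mu$ in $\red(w)$ ends the prefix $\red(w[1,j])$. Hence
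\[
\Bad_\mu=\Diamond\mu\wedge\Diamond\Box\neg\mu\wedge(\chi^\mu)^\natural
\]
has the required meaning. The formulas $\fm{first}_l$ have $O(n^2)$ subformulas in all, and each subformula $\X\alpha$ adds $O(n)$ more. The size of $\Bad_\mu$ is therefore $O(n|\chi|+|\mu|+n^2)=k\cdot2^{O(n)}+O(|\mu|)$.
\end{proof}

\end{document}
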